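# A Short Proof that Partial Support Coordinate-Wise Points Are Strict Local Minimizers of the CEL0 Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns two necessary optimality conditions for $\ell_0$-regularized least squares. Soubies, Blanc-Féraud, and Aubert proved that, for almost every penalty parameter, partial support coordinate-wise points are strict local minimizers of the CEL0 relaxation. We give a short proof of this theorem that uses only the normal equations and the expansion of a square. It needs no description of the critical points of the relaxation, and no description or count of the minimizers of the original problem. The proof also gives more: at most $N$ explicit parameters are exceptional, where $N$ is the number of unknowns, and this bound is attained. Finally, we recover the characterization of the strict local minimizers of the relaxation and the accompanying inclusion properties.

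**Keywords** $\ell_0$-regularized least-squares · CEL0 · Coordinate-wise optimality · Strict local minimizers

## 1 Introduction

Many tasks in signal processing and statistics call for approximating data $\mathbf y\in\mathbb R^M$ with a few of the columns $\mathbf a_1,\dots,\mathbf a_N$ of a matrix $\mathbf A\in\mathbb R^{M\times N}$. A common formulation, for a parameter $\lambda>0$, is to minimize

$$F_0(\mathbf x)=f(\mathbf x)+\lambda\|\mathbf x\|_0,\qquad f(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2, \tag{1}$$

where $\|\mathbf x\|_0$ is the number of nonzero entries of $\mathbf x$. With $\tau=\sqrt{2\lambda}$, the continuous exact $\ell_0$ (CEL0) relaxation [7] of (1) is

$$\tilde F(\mathbf x)=f(\mathbf x)+\sum_{k=1}^N\phi(\|\mathbf a_k\|x_k),\qquad
\phi(t)=\begin{cases}\tau|t|-t^2/2&\text{if }|t|\le\tau,\\ \lambda&\text{if }|t|\ge\tau.\end{cases} \tag{2}$$

Greedy methods stop when certain changes of support fail to decrease $F_0$, whereas variational methods look for local minimizers of $\tilde F$. Our subject is the main theorem of Soubies, Blanc-Féraud, and Aubert [8, Theorem 6], which connects these two notions of optimality.

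### 1.1 Optimality Conditions for (1): A Brief Literature Review

Nikolova [6] described the local and strict local minimizers of $F_0$. Beck and Hallak [1] introduced the support-based condition considered here, and Hazimeh and Mazumder [5] studied a related hierarchy of coordinate-wise conditions.

The only proof of [8, Theorem 6] that we know is the original one. It combines:

- Nikolova's characterization of the strict local minimizers of $F_0$, and their finiteness [6];
- the description of the critical points of the nonsmooth function $\tilde F$ [7];
- a criterion for a critical point to be a strict local minimizer [8, Theorem 3];
- separate arguments for inserting and deleting an index [8, Appendix F].

It avoids ties at the threshold $\tau$ by discarding up to two values of $\lambda$ for each strict local minimizer of $F_0$. There can be exponentially many such minimizers.

Later works characterize the local minimizers of the more general Bregman relaxations [3] and the ranges of $\lambda$ over which they persist [4]. They assume strict concavity along the coordinates below the threshold. This fails for (2), which is piecewise affine there.

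### 1.2 Contributions and Roadmap

The key observation is that a tie yields two least-squares solutions that differ in a single entry, say the $k$th. Subtracting their normal equations then gives $\lambda=\langle\mathbf a_k,\mathbf y\rangle^2/2$, whatever the support, so there is nothing to enumerate. To our knowledge, this observation is new. Our contributions are the following.

- We prove [8, Theorem 6] directly from the definitions, with an explicit exceptional set of at most $N$ points (Section 3). One chain of inequalities handles insertions, deletions, and ties. The whole proof is Appendix A, and it quotes no earlier result.
- As a complement, we recover [8, Theorems 3–5] (Section 4). The main proof does not use them.

Two elementary devices are kept from [8]: testing a point against a change of one entry (Appendix F there), and expanding $\tilde F$ around that point (Appendix D.2 there). The non-strict form of our inequalities (8) is the familiar condition for coordinate-wise minima [5, Lemma 3].

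### 1.3 Notations

We write $\mathbb I_N=\{1,\dots,N\}$ and $m=\min\{M,N\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbf e_k$ is the $k$th basis vector, and $\sigma_{\mathbf x}=\{k:x_k\ne0\}$ is the support of $\mathbf x$. For the point $\mathbf x$ under study, we set $c_k=\langle\mathbf a_k,\mathbf y-\mathbf A\mathbf x\rangle$, so that

$$f(\mathbf x+\mathbf h)-f(\mathbf x)=\tfrac12\|\mathbf A\mathbf h\|^2-\sum_{k\in\mathbb I_N}c_kh_k . \tag{3}$$

The matrix $\mathbf A$ has the *unique representation property* (URP) when every set of $m$ of its columns is linearly independent.

## 2 Necessary Optimality Conditions: Definitions

We use the conditions of [1] in the form adopted in [8].

**Definition 1 (Support optimality)** A point $\mathbf x$ is *support optimal* (SO) when it minimizes $f$ among the vectors supported in $\sigma_{\mathbf x}$. This amounts to the normal equations

$$\langle\mathbf a_i,\mathbf y-\mathbf A\mathbf x\rangle=0\qquad\forall i\in\sigma_{\mathbf x}. \tag{4}$$

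**Definition 2 (Partial support coordinate-wise optimality)** Let $\mathbf x$ be SO with $\|\mathbf x\|_0\le m$. Whenever the relevant index set is nonempty, pick

$$i_{\mathbf x}\in\arg\min_{i\in\sigma_{\mathbf x}}|x_i|,\qquad j_{\mathbf x}\in\arg\max_{j\notin\sigma_{\mathbf x}}|c_j|. \tag{5}$$

Let $\mathcal U$ consist of the following minimizers of $f$:

- $\mathbf u^-$, among the vectors supported in $\sigma_{\mathbf x}\setminus\{i_{\mathbf x}\}$, if $\|\mathbf x\|_0>0$;
- $\mathbf u^+$, among those supported in $\sigma_{\mathbf x}\cup\{j_{\mathbf x}\}$, if $\|\mathbf x\|_0<m$;
- $\mathbf u^{\rm swap}$, among those supported in $(\sigma_{\mathbf x}\setminus\{i_{\mathbf x}\})\cup\{j_{\mathbf x}\}$, if $0<\|\mathbf x\|_0<m$.

We call $\mathbf x$ a *partial support coordinate-wise (CW) point* when $F_0(\mathbf x)\le F_0(\mathbf u)$ for all $\mathbf u\in\mathcal U$.

**Definition 3 (L-stationarity)** For $L>0$, a point $\mathbf x$ is *L-stationary* when it minimizes $\mathbf u\mapsto\frac12\|\mathbf u-\mathbf x-\mathbf c/L\|^2+\frac\lambda L\|\mathbf u\|_0$.

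## 3 The Inclusion Property

Theorem 6 of [8] is the following statement, with $\Lambda$ asserted only to have Lebesgue measure zero. The proof is given in Appendix A.

**Theorem 1 (Partial support CW $\Rightarrow$ strict local minimizer of $\tilde F$)** *Suppose that $\mathbf A$ has the URP and unit norm columns, and set*

$$\Lambda=\left\{\tfrac12\langle\mathbf a_k,\mathbf y\rangle^2:\ k\in\mathbb I_N\right\}. \tag{6}$$

*If $\lambda>0$ and $\lambda\notin\Lambda$, then every partial support CW point is a strict local minimizer of $\tilde F$.*

*Remark 1* The set $\Lambda$ cannot be reduced in general. Let $\mathbf A$ be the identity and $\lambda=y_k^2/2>0$. Set $x_l=y_l$ if $|y_l|\ge\tau$, and $x_l=0$ otherwise. This point minimizes $F_0$ globally, so it is a partial support CW point. Yet (2) shows that $\tilde F(\mathbf x-sx_k\mathbf e_k)$ is constant for $s\in[0,1]$. If the $|y_k|$ are nonzero and distinct, the inclusion therefore fails for exactly $N$ values of $\lambda$.

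## 4 Description of the Strict Minimizers of $\tilde F$

The computation that ends the proof of Theorem 1 also identifies all strict local minimizers of $\tilde F$. The equivalence of (i) and (iii) below contains [8, Theorem 3]. The proof is given in Appendix B.

**Theorem 2 (Strict local optimality for $\tilde F$)** *Suppose that $\mathbf A$ has nonzero columns, and let $\lambda>0$. The following are equivalent.*

*(i) $\mathbf x$ is a strict local minimizer of $\tilde F$.*

*(ii) The columns indexed by $\sigma_{\mathbf x}$ are independent, $\mathbf x$ is SO, and*

$$\|\mathbf a_i\|\,|x_i|>\tau\quad\forall i\in\sigma_{\mathbf x},\qquad |c_j|<\tau\|\mathbf a_j\|\quad\forall j\notin\sigma_{\mathbf x}. \tag{7}$$

*(iii) The columns indexed by $\sigma_{\mathbf x}$ are independent, $\mathbf x$ is a (Clarke) critical point of $\tilde F$, and $\big|c_k+\|\mathbf a_k\|^2x_k\big|\ne\tau\|\mathbf a_k\|$ for all $k$.*

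The two other inclusions, [8, Theorems 4 and 5], now take a few lines.

**Proposition 1** *Suppose that $\mathbf A$ has nonzero columns, and let $\lambda>0$.*

1. *Strict local minimizers of $\tilde F$ are L-stationary for all $L\ge\max_k\|\mathbf a_k\|^2$.*
2. *Under the URP, partial support CW points are strict local minimizers of $F_0$.*

*Proof.* 1. The problem in Definition 3 is separable, and it is solved by hard thresholding $\mathbf x+\mathbf c/L$ at level $\tau/\sqrt L$. By (4) and (7), the entries of this vector on $\sigma_{\mathbf x}$ equal those of $\mathbf x$ and exceed that level in magnitude. The other entries are below it. Thresholding thus returns $\mathbf x$.

2. For small $\mathbf h$, (3) and (4) give

$$F_0(\mathbf x+\mathbf h)-F_0(\mathbf x)=\tfrac12\|\mathbf A\mathbf h\|^2+\sum_{j\in\sigma_{\mathbf h}\setminus\sigma_{\mathbf x}}(\lambda-c_jh_j),$$

and every term of the sum is positive. If the sum is empty and $\mathbf h\neq\mathbf 0$, then $\mathbf A\mathbf h\ne\mathbf 0$ by the URP. □

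## 5 Discussion

*Support-Based Conditions.* The proof of Theorem 1 is valid for any choice of indices in (5). Like the original proof, it does not use $\mathbf u^{\rm swap}$. Its hypothesis on $\lambda$ can be checked before running an algorithm, at the cost of computing $\mathbf A^T\mathbf y$.

*Exceptional Points.* The assumption $\lambda\notin\Lambda$ enters only after the orthogonality relation (11) below. Consequently, if $\mathbf A$ is as in Theorem 1 and no two of its columns are orthogonal, then partial support CW points with at least two nonzero entries are strict local minimizers of $\tilde F$ for *every* $\lambda>0$.

## Appendices

## A Proof of Theorem 1

Let $\mathbf x$ be a partial support CW point and write $\sigma=\sigma_{\mathbf x}$. We first show that

$$|x_i|>\tau\quad\forall i\in\sigma,\qquad |c_j|<\tau\quad\forall j\notin\sigma, \tag{8}$$

and then deduce strict local optimality.

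### A.1 Proof of (8)

Suppose that (8) fails. By (5), it fails at $k=i_{\mathbf x}$ or at $k=j_{\mathbf x}$. Set

$$(t,\mathbf u)=(-x_k,\mathbf u^-)\ \text{ in the first case},\qquad (t,\mathbf u)=(c_k,\mathbf u^+)\ \text{ in the second}.$$

In both cases $t\ne0$ and $\mathbf u\in\mathcal U$. Indeed, $\mathbf x\neq\mathbf 0$ in the first case. In the second, $\|\mathbf x\|_0<m$: otherwise the columns indexed by $\sigma$ would span the range of $\mathbf A$ by the URP, and (4) would give $c_k=0$.

The point $\mathbf v=\mathbf x+t\mathbf e_k$ has support $\sigma\setminus\{k\}$ in the first case and $\sigma\cup\{k\}$ in the second. By (3) and (4),

$$F_0(\mathbf v)-F_0(\mathbf x)=\pm\left(\tfrac12t^2-\lambda\right)\le0, \tag{9}$$

where the sign is $+$ in the first case and $-$ in the second. The inequality is precisely the failure of (8) at $k$.

Now $\mathbf u$ minimizes $f$ among the vectors supported in $\sigma_{\mathbf v}$. Using in turn $\mathbf u\in\mathcal U$, (9), $\|\mathbf u\|_0\le\|\mathbf v\|_0$, and this minimality, we obtain

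$$0\le F_0(\mathbf u)-F_0(\mathbf x)\le F_0(\mathbf u)-F_0(\mathbf v)\le f(\mathbf u)-f(\mathbf v)\le0. \tag{10}$$

Equality holds throughout. Hence $\lambda=t^2/2$ by (9), and $\mathbf v$ is SO because $f(\mathbf v)=f(\mathbf u)$. Subtracting the normal equations (4) of $\mathbf x$ and $\mathbf v$, and dividing by $t$, gives

$$\langle\mathbf a_l,\mathbf a_k\rangle=0\qquad\forall l\in\sigma\setminus\{k\}. \tag{11}$$

Therefore $\langle\mathbf a_k,\mathbf y\rangle=c_k+\langle\mathbf a_k,\mathbf A\mathbf x\rangle=c_k+x_k=\mp t$. Thus $\lambda=t^2/2\in\Lambda$, a contradiction.

### A.2 Strict Local Optimality

By (8), there is $\delta\in(0,\tau]$ such that $|x_i|\ge\tau+\delta$ on $\sigma$ and $|c_j|\le\tau-\delta$ off $\sigma$. Let $\|\mathbf h\|_\infty\le\delta$. For $i\in\sigma$, we have $\phi(x_i+h_i)=\phi(x_i)=\lambda$ and $c_i=0$. So (2) and (3) give

$$\begin{aligned}\tilde F(\mathbf x+\mathbf h)-\tilde F(\mathbf x)&=\tfrac12\|\mathbf A\mathbf h\|^2+\sum_{j\notin\sigma}\left(\tau|h_j|-c_jh_j-\tfrac12h_j^2\right)\\&\ge\tfrac12\|\mathbf A\mathbf h\|^2+\frac\delta2\sum_{j\notin\sigma}|h_j|.\end{aligned} \tag{12}$$

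The last expression is positive unless $\mathbf h$ is supported in $\sigma$ and $\mathbf A\mathbf h=\mathbf 0$. In that case $\mathbf h=\mathbf 0$, since the columns indexed by $\sigma$ are independent by the URP and $\|\mathbf x\|_0\le m$. □

## B Proof of Theorem 2

Replacing $\mathbf a_k$ by $\mathbf a_k/\|\mathbf a_k\|$ and $x_k$ by $\|\mathbf a_k\|x_k$ preserves all three statements. We may thus assume unit norm columns, so that (7) becomes (8).

We use the convexity of $\tilde F$ along each coordinate, noted in [7], and the splitting into a smooth and a convex part, as in [2, Section 4.1]. By (2),

$$\tilde F(\mathbf x)=f(\mathbf x)-\tfrac12\|\mathbf x\|^2+\sum_k\psi(x_k),\qquad\psi(t)=\tau|t|+\tfrac12\max\{|t|-\tau,0\}^2,$$

and $\psi$ is convex. Set $z_k=x_k+c_k$. When only the $k$th entry $t$ of $\mathbf x$ varies, $\tilde F$ equals $g_k(t)=\psi(t)-z_kt$ up to a constant. Criticality means that $z_k\in\partial\psi(x_k)$ for all $k$, that is, each $x_k$ minimizes $g_k$.

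The set of minimizers of $g_k$ is $\{0\}$ if $|z_k|<\tau$, the segment from $0$ to $z_k$ if $|z_k|=\tau$, and $\{z_k\}$ if $|z_k|>\tau$. Apart from independence, (ii) and (iii) therefore both say that each $x_k$ is the *unique* minimizer of $g_k$. Hence they are equivalent.

Appendix A.2 uses only the properties listed in (ii), so (ii) implies (i).

Conversely, assume (i). Each $x_k$ is a strict local minimizer of the convex function $g_k$, hence its unique minimizer. Thus $\mathbf x$ is SO and satisfies (8), and the identity in (12) holds. It gives $\tilde F(\mathbf x+\mathbf h)=\tilde F(\mathbf x)$ for all small $\mathbf h\in\ker\mathbf A$ supported in $\sigma_{\mathbf x}$. Strictness forces $\mathbf h=\mathbf 0$, which is the independence required in (ii). □
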